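# Root Lattices and Lifted Inference: A Dichotomy for Universal Two-Variable Theories Coupled through One Observed Real Attribute

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted first-order model integration allows the weight of a relation to depend on real-valued attributes. When a weight couples the attributes of two individuals, the known lifted rules no longer apply. We determine when exact inference is nevertheless tractable, for universally quantified two-variable theories whose pair weights are rational functions of one observed attribute per individual, with arbitrary soft evidence on each individual's discrete state. The zeros and poles of the pair weights define an integer bilinear form. Inference takes polynomial time if this form is positive semidefinite and satisfies two arithmetic conditions that tie it to the root systems of types A, D and E. In every other case it is #P-hard. The tractable models include coupled ones of exceptional type, and a single dynamic program solves them all. For strictly positive pair weights, and any fixed number of observed attributes, we show that a model either reduces to function-free model counting or is #P-hard.

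## 1 INTRODUCTION

Lifted inference answers queries about a relational model without paying the exponential price of grounding. For function-free two-variable logic, weighted first-order model counting (WFOMC) takes polynomial time [Van den Broeck et al., 2014, Beame et al., 2015]. Unary evidence does not change this, even when it differs between individuals [Van den Broeck and Davis, 2012, Bui et al., 2012].

Feldstein and Belle [2021] carried this framework over to real-valued attributes, as weighted first-order model integration (WFOMI). They aimed to delimit the liftable hybrid fragment and to understand how it depends on the weight functions. They met one main obstacle. If the weight of $p(x,y)$ depends on an attribute of $x$ and an attribute of $y$, the computation stops factorizing (their Remark 1). Their algorithm therefore excludes such *coupled* weights.

Coupled weights are the natural way to say that an interaction depends on the ages, incomes or positions of the people involved. The failure of one algorithm does not tell us which of them are intractable. We settle this question for the case where the coupled attribute has been measured and the discrete properties are to be inferred.

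**Results** We consider a fixed universally quantified two-variable theory with rational pair weights. The input consists of one attribute value and soft evidence for each individual.

1. Every such theory is either solvable in polynomial time or #P-hard, according to an explicit condition on the zeros and poles of its pair weights (Theorem 1).
2. With strictly positive pair weights and any fixed number of observed attributes, the theory is #P-hard unless it reduces to WFOMC (Theorem 2).
3. For one sort of individual, two states, and an interaction that depends only on the difference of the attributes, we list the tractable interactions (Theorem 3).
4. The same condition classifies the coupled integrals over *unobserved* attributes, when the pair weight is a symmetric polynomial that vanishes on the diagonal and the prior is part of the input (Theorem 4).

Section 2 defines the problem and Section 3 gives examples. Section 4 presents the dichotomy and Section 5 its consequences. Sections 6 and 7 discuss related work and conclude. The proofs of all lemmas are in the appendix.

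## 2 PRELIMINARIES

### 2.1 CELLS AND PAIR WEIGHTS

A theory has the form $\forall x\forall y\,\phi(x,y)$ with $\phi$ quantifier-free. Its atoms are predicates or comparisons of a real-valued function symbol with a constant. One unary function symbol $a$ is observed, and the weight of a binary literal may be a rational function of $a(x)$ and $a(y)$. Other unary function symbols occur only in the weights of unary literals.

The domains of the theory and the thresholds on $a$ divide the individuals into *sorts*. A *cell* is an admissible truth assignment to the atoms that mention a single individual. Once the cells are fixed, different pairs of individuals are independent. Summing over the binary atoms of one pair gives a *pair weight*, which depends on the two cells and the two attribute values. Clearing a common denominator multiplies the result by a known number, so we may take the pair weights to be polynomials.

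**Definition 1** (Model). *A model is a finite set of cells, partitioned into sorts, with an open interval for each sort and polynomials $f_{\sigma\tau}\in\mathbb Q[u,v]$ satisfying $f_{\sigma\tau}(u,v)=f_{\tau\sigma}(v,u)$. An instance lists $n$ individuals. Individual $i$ has a sort, a rational value $a_i$ in the interval of that sort, and a positive rational weight $w_{i\sigma}$ for each cell $\sigma$ of that sort. The task is to compute*

$$Z=\sum_{\sigma_1,\dots,\sigma_n}\ \prod_i w_{i\sigma_i}\prod_{i<j}f_{\sigma_i\sigma_j}(a_i,a_j).$$

The numbers $w_{i\sigma}$ combine the unary weights, the integrals over uncoupled attributes and the soft evidence. The model is fixed, and hardness refers to polynomial-time Turing reductions.

### 2.2 INTERPOLATION

Call an instance *generic* if its weights are nonzero and $P(a_i,a_j)\ne0$ for all $i\ne j$, where $P$ is any fixed nonzero polynomial.

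**Lemma 1.** *An algorithm for generic instances yields one for arbitrary rational $a_i$ and $w_{i\sigma}$. It also yields one for entries that are polynomials, of polynomially bounded degree, in a bounded number of indeterminates over a fixed number field.*

The proof uses only that $Z$ is a polynomial of polynomially bounded degree. Every auxiliary quantity below has this property once an explicit denominator is cleared. We can therefore take limits in a parameter by reading off coefficients, and we can fix the number of individuals in each cell by marking cells with indeterminates.

## 3 MOTIVATING EXAMPLE

Let $a(x)$ be a measured body mass index, and consider the rule

$$\mathrm{diabetes}(x)\wedge\mathrm{family}(x,y)\Rightarrow\mathrm{diabetes}(y).$$

With two cells $0$ and $1$, the interaction is captured by the *cross-ratio* $A=f_{11}f_{00}/(f_{10}f_{01})$. If $\mathrm{family}(x,y)$ has weight $a(x)$ and its negation has weight 1, then $A=(1+u)(1+v)$. This factorizes, and inference is easy. If the weight is $a(x)a(y)$, then $A=(1+uv)^2$, and we shall see that inference is #P-hard.

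One might guess that factorization is the only route to tractability. Suppose, however, that we select a study cohort, and each selected pair contributes a factor $A(a(x),a(y))$ that rewards diversity. Table 1 shows that similar-looking factors fall on different sides. Its middle column records the order of vanishing of $A$ at the pairs formed from $\eta$ and $-\eta$, for a generic number $\eta$.

Table 1: Some cross-ratios and their complexity

| $A(u,v)$ | Orders of vanishing | Complexity |
|---|---|---|
| $u+v$ | $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ | #P-hard |
| $(u-v)^2(u+v)$ | $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ | polynomial |
| $(u-v)^2/(u+v)^2$ | $\left(\begin{smallmatrix}2&-2\\-2&2\end{smallmatrix}\right)$ | polynomial |
| $(u-v)^2(u+v)^3$ | $\left(\begin{smallmatrix}2&3\\3&2\end{smallmatrix}\right)$ | #P-hard |
| $(u-v)^4$ | $\left(\begin{smallmatrix}4&0\\0&4\end{smallmatrix}\right)$ | polynomial |
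| $(u-v)^4(u+v)^2$ | $\left(\begin{smallmatrix}4&2\\2&4\end{smallmatrix}\right)$ | #P-hard |
| $(u-v)^6$ | $\left(\begin{smallmatrix}6&0\\0&6\end{smallmatrix}\right)$ | #P-hard |

## 4 A DICHOTOMY FOR COUPLED WEIGHTS

### 4.1 THE LATTICE OF FLIPS

A *clique* is a set of cells on which no $f_{\sigma\tau}$, including $f_{\sigma\sigma}$, is the zero polynomial. Fix a clique. For transcendental $\eta,\eta'\in\mathbb C$ and cells $\sigma,\tau$ of the clique, put

$$\langle[\eta,\sigma],[\eta',\tau]\rangle=\operatorname{ord}_{v=\eta'}f_{\sigma\tau}(\eta,v),$$

and extend bilinearly to formal sums.

Two transcendental numbers satisfy at most one irreducible relation $C(\eta,\eta')=0$ over $\overline{\mathbb Q}$, and both partial derivatives of $C$ are nonzero at $(\eta,\eta')$. The order above is the multiplicity of $C$ in $f_{\sigma\tau}$, or zero if there is no relation. Hence the form is symmetric.

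A *flip* is a difference $[\eta,\sigma]-[\eta,\tau]$ with $\sigma,\tau$ of the same sort. The *norm* of $\lambda$ is $|\lambda|^2=\langle\lambda,\lambda\rangle$. Norms are even, because a symmetric polynomial vanishes to even order on the diagonal.

**Definition 2** (Root type). *A model is of root type if the following hold in every clique.*

- *(R1) The form is positive semidefinite on the span of the flips.*
- *(R2) Every flip has norm at most 4.*
- *(R3) If a flip $\lambda$ has norm 4, then $\langle\lambda,\mu\rangle$ is a multiple of $|\mu|^2$ for every flip $\mu$.*

**Theorem 1.** *For every model in the sense of Definition 1, $Z$ is computable in polynomial time if the model is of root type, and is #P-hard otherwise.*

The name comes from Witt's theorem [Conway and Sloane, 1999, Chapter 4]: an indecomposable positive definite integral lattice generated by vectors of norm 2 is $A_r$, $D_r$, $E_6$, $E_7$ or $E_8$. Exceptional lattices do occur.

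**Example 1.** Let $C(u,v)=\sum_{i,j=0}^{3}c_{ij}u^iv^j$ with

$$(c_{ij})=\begin{pmatrix}9&-6&-7&7\\-6&-11&3&2\\-7&3&21&-1\\7&2&-1&-4\end{pmatrix}.$$

This is a factor of the numerator of $j(u)-j(v)$, where

$$j(t)=\frac{(t+1)(2t+1)^3(2t^2-3t+3)^3}{(t^2+t-1)^5}$$

is the icosahedral map of degree 10 [Zywina, 2015]. On each generic fibre of $j$, the relation $C=0$ is the Petersen graph. For the cross-ratio $(u-v)^2C(u,v)$, the Gram matrix on a fibre is $2I$ plus the adjacency matrix. It is positive semidefinite and generates $E_6$, so this model is tractable.

### 4.2 HARDNESS

We first zoom in on the zeros and poles until only their orders matter.

**Definition 3** (Gas). *Let $\lambda_1,\dots,\lambda_r$ be sums of flips, called species. An instance of their gas has counts $k_1,\dots,k_r$ and a list of sites, sorted by species $t(i)$, with distinct positions $z_i$ and weights $w_i$. Its value is*

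$$\sum_S\ \prod_{i\in S}w_i\prod_{i<j\in S}(z_i-z_j)^{\langle\lambda_{t(i)},\lambda_{t(j)}\rangle},$$

*summed over the sets $S$ that contain $k_t$ sites of each species $t$. The list of species is realizable if its gas reduces to $Z$.*

**Lemma 2.** *A list of flips of one clique, with repetitions allowed, is realizable if their points $\eta$ are pairwise algebraically dependent.*

The next lemma ties several flips together so that they occur all at once or not at all. Write $\lambda_I=\sum_{t\in I}\lambda_t$.

**Lemma 3.** *Suppose that a realizable list contains $\lambda_1,\dots,\lambda_\ell$, and that $\langle\lambda_I,\lambda_{I^c}\rangle<0$ for every nonempty proper $I\subset\{1,\dots,\ell\}$. Then the list stays realizable when these species are replaced by their sum.*

There are two sources of hardness.

**Lemma 4.** *The gas of one species of negative norm is #P-hard.*

**Lemma 5.** *The following gases are #P-hard:*

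- *(a) the gas of one species $\lambda$ with $|\lambda|^2\ge6$;*
- *(b) the gas of two species with $|\lambda|^2=|\mu|^2=4$ and $\langle\lambda,\mu\rangle\in\{\pm1,\pm2,\pm3\}$.*

*Proof of hardness in Theorem 1.* Note that non-orthogonal flips have algebraically dependent points.

If (R1) fails, take a shortest sum $\lambda_1+\dots+\lambda_\ell$ of flips with negative norm. Proper subsums have nonnegative norm, so $\langle\lambda_I,\lambda_{I^c}\rangle<0$ for every nonempty proper $I$. In particular, these flips are connected under non-orthogonality. Lemmas 2, 3 and 4 give hardness.

Now assume (R1). If (R2) fails, use Lemma 5(a). Otherwise (R3) fails for some $\lambda$ and $\mu$, and the Cauchy–Schwarz inequality leaves two cases. If $|\mu|^2=4$, Lemma 5(b) applies. If $|\mu|^2=2$, then after a change of sign $\langle\lambda,\mu\rangle=-1$. By Lemma 3 the list $(\lambda,\lambda+\mu)$ is realizable. Both members have norm 4 and their inner product is 3, so Lemma 5(b) applies again. ∎

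### 4.3 ALGORITHM

We first replace individuals by Boolean sites. A *site model* has finitely many types and nonzero rational functions $A_{st}(u,v)=A_{ts}(v,u)$ with no nonconstant factor in a single variable. Given $N$ sites with types $s(i)$, values $a_i$ and weights $w_i$, the task is to sum

$$W(S)=\prod_{i\in S}w_i\prod_{i<j\in S}A_{s(i)s(j)}(a_i,a_j)$$

over all sets $S$ of sites.

Let $V$ be the set of pairs $(s,\eta)$ with $\eta$ transcendental, equipped with the form $\operatorname{ord}_{v=\eta'}A_{st}(\eta,v)$. The site model is *reduced* if (R1)–(R3) hold with $V$ in place of the flips and every element of $V$ has norm 2 or 4.

**Lemma 6.** *For a model of root type, computing $Z$ reduces to finitely many reduced site models.*

Non-orthogonality makes $V$ a locally finite graph. A component is *small* if it is finite and has no element of norm 4, and we then call its elements small too. The automorphisms of $\mathbb C$ over $\overline{\mathbb Q}$ preserve the form and act transitively on the elements of each type. So smallness depends only on the type.

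A *probe* is a finitely supported function $\gamma:V\to\mathbb Z$, extended by $\gamma(-\alpha)=-\gamma(\alpha)$. We identify $\alpha\in\pm V$ with the probe $\langle\alpha,\cdot\rangle$.

**Lemma 7.** *A reduced site model has a set $\Gamma$ of nonzero probes, each supported in one component, that is closed under negation and automorphisms and has finitely many orbits. For all $\gamma\in\Gamma$ and $\alpha\in\pm V$:*

- *(P1) $\gamma(\alpha)\ge-2$. If $\gamma(\alpha)=-1$, then $\gamma+\alpha\in\Gamma$ and $(\gamma+\alpha)(\alpha)=1$.*
- *(P2) If $\gamma(\alpha)=-2$, then either $\alpha=-2\gamma$, or $\alpha=-\gamma$ and $\alpha$ is small.*
- *(P3) If $\alpha$ is small, then $\alpha\in\Gamma$. Otherwise $\alpha$ is a sum of two probes in $\Gamma$ that are positive on $\alpha$.*

A probe acts as an imaginary extra individual. As it moves along an algebraic curve, the weighted sum becomes a rational function on that curve, and this function is determined by its poles and one value. Each pole forces the state of one site. By (P1) and (P2), the probe can absorb that site without leaving $\Gamma$. This closes a recursion with polynomially many states.

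**Lemma 8.** *Every reduced site model is solvable in polynomial time.*

Lemmas 6 and 8 complete the proof of Theorem 1.

## 5 WHICH MODELS REDUCE TO WFOMC, AND WHICH GO BEYOND?

Feldstein and Belle give sufficient conditions for a reduction to WFOMC. With observed attributes and strictly positive pair weights, such a reduction accounts for all tractable cases.

The *cross-ratios* of a model are the functions $f_{\sigma\sigma'}f_{\tau\tau'}/(f_{\sigma\tau'}f_{\tau\sigma'})$, where $\sigma,\tau$ share a sort and $\sigma',\tau'$ share a sort. A function is *separable* if it has the form $g(u)h(v)$.

**Theorem 2.** *Extend Definition 1 to any fixed number of observed attributes, ranging over open boxes, and suppose that all pair weights are strictly positive on these ranges. If every cross-ratio is separable, then $Z$ reduces to WFOMC with soft unary evidence and takes polynomial time. Otherwise $Z$ is #P-hard.*

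Tractable coupling therefore requires pair weights with zeros. For interactions that depend on a difference, the list is short.

**Theorem 3.** *Consider one sort, two cells, nonzero pair weights and a cross-ratio $R(u-v)$. Then $Z$ takes polynomial time if $R(t)$ is a constant multiple of*

$$1,\qquad t^2,\qquad t^2(t^2+c)\qquad\text{or}\qquad t^2/(t^2+c)$$

*for some $c\in\mathbb Q$. Otherwise it is #P-hard.*

Finally, we return to unobserved attributes.

**Theorem 4.** *Fix a nonzero symmetric $f\in\mathbb Q[u,v]$ with $f(u,u)=0$. Given $n$ in unary and the coefficient list of a polynomial $\rho\in\mathbb Q[u]$ that is positive on $[0,1]$, consider*

$$\int_{[0,1]^n}\prod_{i<j}f(u_i,u_j)\prod_i\rho(u_i)\,du.$$

*This is computable in polynomial time if the model with $f_{11}=f$ and $f_{10}=f_{00}=1$ is of root type. Otherwise it is #P-hard.*

## 6 RELATED WORK

Work on the boundary of lifted inference has mostly concerned discrete theories, recently with order axioms [Kuang et al., 2025, Tóth et al., 2026]. Binary evidence is #P-hard in general [Van den Broeck and Davis, 2012] and tractable at bounded Boolean rank [Van den Broeck and Darwiche, 2013]. Our hard instances use only unary evidence. In continuous domains, Choi et al. [2010] give exact lifted inference for Gaussian potentials. Dichotomies for spin systems [Bulatov and Grohe, 2005] take an arbitrary graph as input. Here the graph is complete, and all its edge weights are generated by $n$ numbers.

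Several of our tractable families are classical. They include determinantal and Pfaffian ensembles [de Bruijn, 1955] and the soliton sums of Hirota [1971]. For the powers $(u-v)^{2k}$, the integrals of Theorem 4 are Hankel hyperdeterminants [Luque and Thibon, 2003]. Sums governed by ADE lattices arise from vertex operators [Frenkel and Kac, 1980] as soliton tau functions [Kac and Wakimoto, 1989, Hollowood and Miramontes, 1993], which are related to block Toeplitz determinants [Cafasso and Wu, 2015]. Our contribution is the criterion, its necessity, and one algorithm for every model that meets it.

The proofs borrow three further ideas. Classifying semidefinite graphs through root systems is due to Cameron et al. [1976]. The recursion on poles is modelled on discrete loop equations [Nekrasov, 2016, Borodin et al., 2017]. The merging of sites in Lemma 5 is a collision of Calogero–Moser particles, as in Wilson [1998].

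## 7 CONCLUSION

We classified exact inference for universal two-variable theories with rational pair weights, one observed coupled attribute and soft evidence. The complexity is decided by the orders of the zeros and poles of the weights, and the tractable region extends well beyond factorization.

Our results do not classify existential quantifiers, arithmetic atoms that compare two individuals, or several coupled attributes when pair weights have zeros. They also do not classify the problem in which the prior is fixed and the domain size is the only input.

## References

P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *PODS*, 2015.

A. Borodin, V. Gorin, and A. Guionnet. Gaussian asymptotics of discrete β-ensembles. *Publ. Math. IHÉS*, 125, 2017.

H. Bui, T. Huynh, and R. de Salvo Braz. Exact lifted inference with distinct soft evidence on every object. In *AAAI*, 2012.

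A. Bulatov and M. Grohe. The complexity of partition functions. *Theoret. Comput. Sci.*, 348, 2005.

M. Cafasso and C.-Z. Wu. Tau functions and the limit of block Toeplitz determinants. *IMRN*, 2015. arXiv:1404.5149.

P. Cameron, J.-M. Goethals, J. Seidel, and E. Shult. Line graphs, root systems, and elliptic geometry. *J. Algebra*, 43, 1976.

J. Choi, E. Amir, and D. Hill. Lifted inference for relational continuous models. In *UAI*, 2010.

J. Conway and N. Sloane. *Sphere Packings, Lattices and Groups*. Springer, third edition, 1999.

N. de Bruijn. On some multiple integrals involving determinants. *J. Indian Math. Soc.*, 19, 1955.

J. Feldstein and V. Belle. Lifted reasoning meets weighted model integration. In *UAI*, pages 322–332, 2021.

I. Frenkel and V. Kac. Basic representations of affine Lie algebras and dual resonance models. *Invent. Math.*, 62, 1980.

L. Gurvits. On the complexity of mixed discriminants and related problems. In *MFCS*, 2005.

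R. Hirota. Exact solution of the Korteweg–de Vries equation for multiple collisions of solitons. *Phys. Rev. Lett.*, 27, 1971.

T. Hollowood and J. Miramontes. Tau-functions and generalized integrable hierarchies. *Comm. Math. Phys.*, 157, 1993.

V. Kac and M. Wakimoto. Exceptional hierarchies of soliton equations. In *Theta Functions, Bowdoin 1987*. AMS, 1989.

Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, and Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.

J.-G. Luque and J.-Y. Thibon. Hankel hyperdeterminants and Selberg integrals. *J. Phys. A*, 36, 2003.

N. Nekrasov. BPS/CFT correspondence: non-perturbative Dyson–Schwinger equations and qq-characters. *JHEP*, 2016.

N. Ohsaka and T. Matsuoka. Computational complexity of normalizing constants for the product of determinantal point processes. arXiv:2111.14148, 2021.

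J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang, and O. Kuželka. Weighted first-order model counting over ordered domains. arXiv:2608.10877, 2026.

L. Valiant. The complexity of computing the permanent. *Theoret. Comput. Sci.*, 8, 1979.

G. Van den Broeck and A. Darwiche. On the complexity and approximation of binary evidence in lifted inference. In *NIPS*, 2013.

G. Van den Broeck and J. Davis. Conditioning in first-order knowledge compilation and lifted probabilistic inference. In *AAAI*, 2012.

G. Van den Broeck, W. Meert, and A. Darwiche. Skolemization for weighted first-order model counting. In *KR*, 2014.

G. Wilson. Collisions of Calogero–Moser particles and an adelic Grassmannian. *Invent. Math.*, 133, 1998.

D. Zywina. On the possible images of the mod ℓ representations associated to elliptic curves over Q. arXiv:1508.07660, 2015.

## A PROOFS OF HARDNESS

### A.1 PROOF OF LEMMA 1

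Choose a generic instance one coordinate at a time, each time avoiding polynomially many values. Consider the line through this instance and the target. Close to the chosen instance, all but polynomially many points of the line are generic instances. Univariate interpolation then gives the value at the target. Indeterminates, and a generator of the number field, are handled by interpolation on a grid. ∎

### A.2 PROOF OF LEMMA 2

Write $\lambda_t=[\eta_t,\sigma_t]-[\eta_t,\tau_t]$. The tuple $(\eta_t)$ is a generic point of an irreducible curve over $\overline{\mathbb Q}$. Choose a smooth algebraic point $(b_t)$ of this curve, with tangent vector $(d_t)$. By avoiding finitely many points we can ensure that all $d_t\ne0$, and that for each irreducible factor $C$ of a pair weight and all $t,t'$:

- if $C(\eta_t,\eta_{t'})\ne0$, then $C(b_t,b_{t'})\neq0$;
- if $C(\eta_t,\eta_{t'})=0$, then $\partial_uC(b_t,b_{t'})\ne0$.

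In the second case, differentiating along the curve gives $d_t\partial_uC+d_{t'}\partial_vC=0$. Hence

$$C(b_t+\epsilon d_tz,\ b_{t'}+\epsilon d_{t'}z')=c\,\epsilon(z-z')+O(\epsilon^2),\qquad c\ne0.$$

For a site $i$ of species $t$, create an individual with $a_i=b_t+\epsilon d_tz_i$ and with zero weight outside the cells $\sigma_t,\tau_t$. Let $S$ be the set of individuals that take their $\sigma$-cell.

The product of pair weights equals its value at $S=\emptyset$, times one known factor for each $i\in S$, times one cross-ratio for each pair in $S$. Cancel the single factors through the unary weights, and fix the counts. The cross-ratio of a pair equals

$$(\epsilon(z_i-z_j))^{\langle\lambda_t,\lambda_{t'}\rangle}\,(c_{tt'}+O(\epsilon)),$$

with $c_{tt'}\ne0$ depending only on the species. So the leading coefficient in $\epsilon$ is a known nonzero multiple of the gas. ∎

### A.3 PROOF OF LEMMA 3

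Replace a site of the new species at $z$ by a cluster with one site of species $t$ at $z+t\epsilon^2$, for each $t\le\ell$. Give that site the weight $\epsilon^{-\sum_{t'\ne t}\langle\lambda_t,\lambda_{t'}\rangle}$, and multiply one weight in the cluster by the original weight.

Choosing the part $I$ of a cluster contributes order $-\langle\lambda_I,\lambda_{I^c}\rangle$ in $\epsilon$. So only empty and full clusters survive as $\epsilon\to0$, and a full cluster contributes its weight times a fixed nonzero constant. Exponents add over the sites of a full cluster. The remaining signs depend only on the species, hence only on the counts. ∎

### A.4 PROOF OF LEMMA 4

Let the norm be $-2c$. Multiply $w_r$ by $\prod_{s\ne r}(z_r-z_s)^c$, correct a sign that depends on $|S|$, and sum over all counts. This computes the integer polynomial

$$\mathrm{Cut}=\sum_S\prod_{r\in S}w_r\prod_{r\in S,\,s\notin S}(z_r-z_s)^c.$$

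We use it to count perfect matchings, which is #P-hard [Valiant, 1979].

Take a graph on $\{1,\dots,n\}$, with $n=2d$ and adjacency matrix $(e_{ij})$, and a prime $p>n^2+c+2$. Put $m=p-1$ and $\delta=\epsilon^n$. We work in

$$\mathbb F_p[\zeta,\epsilon]\big/\big(\Phi_n(\zeta),\ \epsilon^{nd+1}\big),$$

where $\Phi_n$ is the cyclotomic polynomial. We can evaluate Cut in this ring by lifting the inputs to $\mathbb Z[\zeta,\epsilon]$.

For each vertex $i$, choose $\rho_{ik}\in\mathbb F_p$ such that

$$r_i(z)=-(z-i)^{-n}+\sum_{k=1}^{n-1}\rho_{ik}(z-i)^{-k}$$

satisfies $r_i(j)=e_{ij}$ for all $j\ne i$. This is a Vandermonde system. Define

$$P_i(z)=(z-i)^m\,(1+\delta r_i(z)).$$

This monic polynomial has $m-n$ roots equal to $i$. The others have the form $i+\epsilon y$, where $y$ solves an equation congruent to $y^n=1$ modulo $\epsilon$. Hensel lifting finds them. The $m$ roots form cluster $i$. Give one site of each cluster the weight $-1$, and all others the weight 1.

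If $S$ splits a cluster, its term is divisible by $\epsilon^{m-1}=0$. If cluster $i$ lies in $S$ and cluster $j$ lies outside, the product of their differences is

$$\prod_{s\in\text{cluster }j}P_i(z_s)=P_j(i)^m\prod_{s\in\text{cluster }j}(1+\delta r_i(z_s))=1-2\delta e_{ij}+O(\delta\epsilon).$$

Here we used $(i-j)^m=1$ and $m=-1$ in $\mathbb F_p$. Therefore

$$\mathrm{Cut}=\sum_{I\subseteq\{1,\dots,n\}}(-1)^{|I|}\prod_{i\in I,\,j\notin I}(1+\delta x_{ij}),\qquad x_{ij}\equiv-2c\,e_{ij}\pmod\epsilon.$$

Expand the product over sets of pairs. A set that misses a vertex cancels in the sum over $I$. A set of more than $d$ pairs vanishes, as $\delta^{d+1}=0$. Only perfect matchings remain, and each matched pair contributes $4c\,e_{ij}\delta$.

So Cut equals $(4c\delta)^d$ times the number of perfect matchings modulo $p$. The first $n$ admissible primes determine this number. ∎

### A.5 PROOF OF LEMMA 5

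A *jet* consists of a point $b_i$, an order $r_i\ge1$ given in unary, a power series $G_i$, and a *charge* $\nu_i$ that is a real multiple of $\lambda$ or $\mu$. For jets at distinct points, put

$$\chi_{ij}=\frac{(b_i+y_i-b_j-y_j)(b_i-b_j)}{(b_i+y_i-b_j)(b_i-b_j-y_j)},\qquad J=\Big[\prod_iy_i^{r_i}\Big]\prod_iG_i(y_i)\prod_{i<j}\chi_{ij}^{\langle\nu_i,\nu_j\rangle}.$$

Square brackets extract a coefficient. Factors in a single $y_i$ can be absorbed into $G_i$. We enlarge the stock of jets for which the gas computes $J$, and then encode a hard problem.

**Step 1: charges $\lambda,\mu$ and orders $r\le2$ with $2r$ less than the norm.** Represent a jet by $r+1$ sites at $b,b+\epsilon,\dots,b+r\epsilon$. Choose finite-difference weights of size $O(\epsilon^{-r})$ that approximate the functional $h\mapsto[y^r]G(y)h(b+y)$. Let the count of each species be its number of clusters.

A cluster of norm $\beta$ with $k\ge2$ chosen sites contributes order at least $\beta\binom k2-rk>0$ in $\epsilon$. The sum over the singly occupied clusters stays bounded, being a finite-difference approximation to derivatives of an analytic function. So in the limit each cluster has exactly one chosen site.

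We obtain $J$ with $b_i+y_i-b_j-y_j$ in place of $\chi_{ij}$. The two differ by factors in a single variable.

**Step 2: unit charges and order 1.** If $\Phi(0)=1$, then

$$[y]\,(G_0+G_1y)\Phi^c=[y]\,(cG_0+G_1y)\Phi.$$

So the charge of a first-order jet can be rescaled. In particular, it can be $\pm\lambda/|\lambda|$ or $\pm\mu/|\mu|$.

**Step 3: unit charges and any order.** Take $k$ first-order jets of unit charge $\nu$ at $b_1,\dots,b_k$, with series $1+c_ty_t$. The other jets $j$ contribute $\prod_tH(b_t+y_t)/H(b_t)$, where

$$H(z)=\prod_j\Big(1-\frac{y_j}{z-b_j}\Big)^{\langle\nu,\nu_j\rangle}.$$

By Cauchy's determinant, $\prod_{t<s}\chi_{ts}=\det\big(y_t/(b_t+y_t-b_s)\big)$. Extracting $y_1\cdots y_k$ row by row gives the determinant with diagonal entries $c_t+(H'/H)(b_t)$ and off-diagonal entries $1/(b_t-b_s)$.

Choose $c_t=\sum_{s\ne t}1/(b_t-b_s)+g(b_t)$ for a polynomial $g$. In a rescaled Lagrange basis, this matrix represents the operator

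$$h\ \longmapsto\ h'+(H'/H+g)\,h\ \bmod\ \prod_t(z-b_t)$$

on polynomials of degree less than $k$. Its determinant is therefore regular when the $b_t$ collide.

Let all $b_t\to b$ and put $y=z-b$. Given $G$ with $G(0)=1$, take $g\equiv-G'/G \pmod{y^k}$, and put $U(y)=G(y)H(b)/H(b+y)$. The limiting operator is $h\mapsto h'-(U'/U)h \bmod y^k$. It sends the truncation of $U$ below degree $k$ to $-k\,([y^k]U)\,y^{k-1}$. It sends $y^r$ to $ry^{r-1}$ plus higher terms. So its determinant is $(-1)^kk!\,[y^k]U$.

Up to the constant, this is a jet of charge $-\nu$, order $k$ and series $G$. Scaling and interpolation remove the condition $G(0)=1$.

All clusters can be merged at once, using one parameter. Indeed, $J$ is rational in the points, with possible poles only where two points coincide, and we have shown that there is no pole within a cluster.

**Step 4: the reduction.** Put $e=\lambda/|\lambda|$. We now have jets of charge $\pm e$ and any order. We also have second-order jets of a charge $\nu$ with

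$$\kappa=\langle\nu,e\rangle\notin\{0,1,-1\}.$$

In case (a), take $\nu=\lambda$ from Step 1. In case (b), take $\nu=\mu/2$ from Step 3.

Use $n$ jets of charge $e$, in variables $p_k=b_k+y_k$, and $n$ jets of charge $-e$, in variables $q_l=b'_l+y'_l$. Add $n$ second-order jets of charge $\nu$, at points $a_j$ and in variables $x_j$. Put

$$H(z)=\prod_j\Big(1-\frac{x_j}{z-a_j}\Big)^\kappa,$$

and let $\Xi(x)$ be the product of the factors among the last $n$ jets. Cauchy's determinant shows that we can compute

$$\Big[\prod_jx_j^2\Big]\ \Xi(x)\,\det\Big((L_k\otimes L'_l)\,\frac{H(p)/H(q)}{p-q}\Big)_{k,l}.\tag{1}$$

Here $L_k$ and $L'_l$ are arbitrary combinations of Taylor coefficients at $p=b_k$ and $q=b'_l$.

Modulo all $x_j^3$, partial fractions give

$$\frac{H(p)/H(q)-1}{p-q}=\sum_{j,j'}\ \sum_{r,s\in\{1,2\}}\frac{M_{jr,j's}(x)}{(p-a_j)^r(q-a_{j'})^s}.$$

Choose each $L'_l$, of order at most $2n$, with prescribed values on the functions $(q-a_j)^{-s}$. Then choose each $L_k$, of order $O(n^2)$, with prescribed values on the functions $(p-a_j)^{-r}$ and with value zero on $(p-b'_l)^{-t}$ for all $l$ and $1\le t\le2n+1$. These linear systems are solvable, because a proper rational function with a given denominator of degree $D$ is determined by $D$ Taylor coefficients.

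The term $1/(p-q)$ is annihilated. So the determinant in (1) is $\det(XMY)$, for arbitrary matrices $X$ and $Y$ of sizes $n\times2n$ and $2n\times n$.

Keep $X$ and $Y$ fixed, put $a_j=jT$, and let $T\to\infty$. Then $\Xi\to1$. The entries of $M$ are Laurent coefficients at $(p,q)=(a_j,a_{j'})$. For $j\ne j'$ they tend to zero, because $1/(p-q)$ does. For $j=j'$, the other factors of $H$ drop out. So $M$ becomes block diagonal. Its blocks are read off from

$$\frac{(1-x/p)^\kappa(1-x/q)^{-\kappa}-1}{p-q}\equiv\frac{\kappa x}{pq}+x^2\Big(\frac{\kappa(1+\kappa)}{2pq^2}+\frac{\kappa(1-\kappa)}{2p^2q}\Big)\pmod{x^3}.$$

The coefficient of $x^2$ is a $2\times2$ matrix $K$, and $K$ is invertible because $\kappa\notin\{0,\pm1\}$. The determinant has size $n$, so only the quadratic terms reach total degree $2n$. We have thus computed

$$[t_1\cdots t_n]\ \det\Big(\sum_jt_jX_jKY_j\Big),$$

where the $X_jKY_j$ are arbitrary matrices of rank at most 2.

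Given a matrix $B$ with columns $B_j$, take $X_jKY_j=\mathbf e_j\mathbf e_j^\top+B_jB_j^\top$. The result is $\sum_S\det(B_{S,S})^2$. Computing this sum of squared principal minors is #P-hard [Gurvits, 2005; see also Ohsaka and Matsuoka, 2021]. ∎

## B PROOFS OF TRACTABILITY

### B.1 PROOF OF LEMMA 6

We may assume that the instance is generic, and treat each vector of cell counts separately.

A cell with $f_{\sigma\sigma}=0$ holds at most one individual. We enumerate these boundedly many individuals and move their pair weights into the unary weights of the others. The remaining occupied cells form a clique, or else the contribution is zero. At fixed counts, factors of $f_{\sigma\tau}$ in a single variable can also be moved into the unary weights. So assume that all cells form a clique and that there are no such factors.

Let $L$ be the group of integer vectors on the cells that sum to zero on each sort. For $\alpha,\beta\in L$, put

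$$B_{\alpha\beta}=\prod_{\sigma,\tau}f_{\sigma\tau}^{\alpha_\sigma\beta_\tau}.$$

Placing the vectors of $L$ at a common point $\eta$ gives a form on $L$ that does not depend on $\eta$. By (R1), a vector $\alpha$ of norm zero is orthogonal to all flips at all points. So $B_{\alpha\beta}$ is constant for such $\alpha$.

The quotient of $L$ by these null vectors is torsion-free. Hence there is a projection $\pi:L\to L$ whose kernel consists of them. Put $A_{\alpha\beta}=B_{\pi\alpha,\pi\beta}$. This is multiplicative in each index and differs from $B_{\alpha\beta}$ by a constant factor.

In each sort choose a reference cell $o$. If the sort has a flip of norm 4, let $o$ be an endpoint of one. Give the cell $\sigma$ the vector $\pi(\sigma-o)$. Up to unary factors and a constant determined by the counts, the pair weights are the functions $A_{\alpha\beta}$.

Counts can be recovered by interpolation, so it suffices to treat these pair weights with arbitrary unary weights. Merge cells with equal vectors. Each individual now chooses either the vector 0, whose weight we normalize to 1, or one of a list of distinct vectors. These vectors and their differences have norm 2 or 4.

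Replace individual $i$ by one Boolean site for each vector in its list, all with value $a_i$. For distinct listed vectors $\alpha,\beta$,

$$2\langle\alpha,\beta\rangle=|\alpha|^2+|\beta|^2-|\alpha-\beta|^2\ge0.$$

If the inner product is positive, then $A_{\alpha\beta}(a_i,a_i)=0$, and the two sites exclude each other.

Otherwise $|\alpha|^2=|\beta|^2=2$ and $|\alpha-\beta|^2=4$. By the choice of $o$, the list then contains a vector $\theta$ of norm 4. The inner products $\langle\theta,\alpha\rangle$ and $\langle\theta,\beta\rangle$ are positive, so by (R3) and Cauchy–Schwarz both equal 2. Therefore $|\alpha+\beta-\theta|^2=0$, that is, $\alpha+\beta=\theta$.

Choosing both sites thus has the same effect on the other individuals as choosing $\theta$. We compensate by subtracting $w_{i\alpha}w_{i\beta}A_{\alpha\beta}(a_i,a_i)$ from $w_{i\theta}$. Since $\alpha$ determines its partner $\beta$, no three sites of one individual can be chosen together. The resulting site model is reduced. ∎

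### B.2 PROOF OF LEMMA 7

We work modulo null vectors, one component at a time.

For a small component, take all vectors of norm 2 in its lattice. There are finitely many, and (P1)–(P3) follow from Cauchy–Schwarz.

Every other component embeds in some $\mathbb Z^I$ so that its elements have the form $\pm e_i\pm e_j$ with $i\neq j$, or $\pm2e_i$. There are two cases.

*The component has an element of norm 4.* By (R3), the elements of norm 2 and the halves of the elements of norm 4 generate an integral lattice. Its unit vectors are orthonormal up to sign. An element of norm 2 that is not orthogonal to a unit vector $e$ equals $\pm e+e'$ for another unit vector $e'$. Connectivity gives the embedding.

*The component is infinite and all norms are 2.* By local finiteness, each lattice vector represents only finitely many elements. So the ranks of the finite connected subsets are unbounded. By Witt's theorem, those of rank above 8 generate $A_r$ or $D_r$, and hence embed. A finite set has finitely many embeddings up to signed permutations of coordinates. König's lemma then embeds the whole countable component.

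For these components, take the nonzero coordinate functions $\pm\langle e_i,\cdot\rangle$ and all their images under automorphisms. Properties (P1)–(P3) are immediate from the form of the elements.

It remains to bound the number of orbits. Two elements in the support of $e_i$ are adjacent unless they are $\pm(e_i+e_j)$ and $\pm(e_i-e_j)$. In that case follow a path from the former to the latter. The first element on it that is not $\pm(e_i+e_j)$ is adjacent to both. So every support has diameter at most 2. An automorphism moves it into one of finitely many finite balls, and the values lie in $[-2,2]$. Hence there are finitely many orbits. ∎

### B.3 PROOF OF LEMMA 8

We derive a recursion for algebraically independent $a_i$ and nonzero $w_i$, and specialize it at the end. Write $\alpha_i=(s(i),a_i)\in V$.

**Moving probes.** For a probe $\gamma$ and a type $s$, put

$$g^\gamma_s(v)=\prod_\eta(v-\eta)^{\gamma(s,\eta)},\qquad g^\gamma(S)=\prod_{i\in S}g^\gamma_{s(i)}(a_i).$$

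Then $g^{\gamma+\gamma'}=g^\gamma g^{\gamma'}$. Since $A_{st}$ has no factors in a single variable, $g_t^{(s,\eta)}(v)$ equals $A_{st}(\eta,v)$ up to a factor independent of $v$.

For each orbit in $\Gamma$, choose a representative. The points $\eta$ in its support generate the function field of a smooth projective curve over $\overline{\mathbb Q}$. Let $X$ be the disjoint union of these curves. Regarding the $\eta$ as functions on $X$ gives a family $g_x$, for $x\in X$. Each non-algebraic point $y\in X$ represents a probe $\gamma_y\in\Gamma$, and every probe in $\Gamma$ arises in this way.

Call $y$ *special for $i$* if $\gamma_y(\alpha_i)\ne0$. Each site has boundedly many special points. By independence, no point is special for two sites. At a point special for $i$, exactly one of the functions $\eta$ takes the value $a_i$. Then $z=\eta(x)-a_i$ is a local coordinate, and $g_x(\{i\})$ has order $\gamma_y(\alpha_i)$.

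All other zeros and poles of $g_x(\{i\})$ lie where some $\eta$ is infinite. Their orders depend only on the type of $i$. On each component of $X$, fix an algebraic *base point* $x_0$ at which all $\eta$ are finite.

**Levels.** Number the sites of each type $1,2,\dots$, and let $\rho_i$ be the number of site $i$. If $S$ has $k_s$ sites of each type $s$, let $S_{\mathbf k}$ consist of the first $k_s$ sites of each type. Let $n_i(S)$ indicate whether $i\in S\triangle S_{\mathbf k}$. The *energy* of $S$ is

$$E=\sum_{i\in S}\rho_i-\sum_s\binom{k_s+1}2=\sum_i\Big|\rho_i-k_{s(i)}-\tfrac12\Big|\,n_i(S).\tag{2}$$

It is an integer in $[0,N^2]$, and it is zero only for $S=S_{\mathbf k}$. The *level* of $S$ is $(\mathbf k,E)$.

Fix a level and a site $i$. Below, the sign $\pm$ is $+$ if $i\notin S_{\mathbf k}$ and $-$ otherwise. Put $\alpha=\pm\alpha_i$ and $R=S\setminus\{i\}$.

*Toggling* $i$ maps $S$ to $S'=S\triangle\{i\}$. It is a bijection from the sets of this level with $n_i=1$ onto the sets with $n_i=0$ of one other level. The energy drops by $\rho_i-k_{s(i)}$ if the sign is $+$, and by $k_{s(i)}+1-\rho_i$ otherwise. Both amounts are positive, and the sign is the same at the new level.

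**Observables.** Put $\psi_S(x)=g_x(S)/g_x(S_{\mathbf k})$. The two sets have equal counts, so $\psi_S$ has poles only at special points, of order at most 2.

The *basic observables* are the following functions of $S$: the values $\psi_S(x_0)$, and the coefficients of $z^{-1}$ and $z^{-2}$ at the special points. An *observable* is a linear combination of basic ones.

By Riemann–Roch, on each component there is a differential $\omega_x$, depending rationally on $x$, whose only poles are simple ones at $x$ and $x_0$, with residues $1$ and $-1$. The residue theorem gives

$$\psi_S(x)=\psi_S(x_0)-\sum_{y\text{ special}}\operatorname{Res}_y(\psi_S\,\omega_x).$$

Hence every Laurent coefficient of $\psi_S$ at a special point is an explicit observable.

Near a point $y$ special for $i$, we have

$$\psi_S(x)=u(x)\,g_x(\{i\})^{\pm n_i(S)}\,g_x(R).\tag{3}$$

Here $u$ and $g_x(R)$ are regular and nonzero, and $u$ depends only on $\mathbf k$ and $i$. The factor $g_x(\{i\})^{\pm1}$ has order $\gamma_y(\alpha)$. This gives the following fact.

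**(K)** *If $\gamma_y(\alpha)=r>0$, then the first $r$ Taylor coefficients of $(1-n_i(S))\,g_x(R)$ at $y$ are observables.*

**The table.** For a vector $\mathbf m$ of nonnegative integers indexed by the base points, put

$$W_{\mathbf m}(S)=W(S)\prod_{x_0}g_{x_0}(S)^{m_{x_0}}.$$

We tabulate

$$T(\mathbf k,E,\mathbf m,\varphi,\varphi')=\sum_{S\text{ of level }(\mathbf k,E)}W_{\mathbf m}(S)\,\varphi(S)\,\varphi'(S).$$

Here $\varphi'$ is 1 or a basic observable. The function $\varphi$ is 1, a basic observable, or $n_j$ for a site $j$ of small type. The answer is the sum over all levels of the entries with $\mathbf m=0$ and $\varphi=\varphi'=1$.

If $n_i(S)=1$, then $W_{\mathbf m}(S)=c\,W_{\mathbf m}(S')\,g^\alpha(R)$, where $c$ depends only on $i$, $\mathbf k$ and $\mathbf m$. Moreover, $\psi_S/\psi_{S'}$ is a known function that does not depend on $S$. So an observable of $S$ is an observable of $S'$. For every function $\Phi$, toggling therefore gives

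$$\sum_SW_{\mathbf m}(S)\,n_i(S)\,\Phi(R)\,\varphi'(S)=c\sum_{S'}W_{\mathbf m}(S')\,(1-n_i(S'))\,g^\alpha(R)\,\Phi(R)\,\varphi''(S').\tag{4}$$

The right-hand sum runs over a level of lower energy. The function $\varphi''$ is 1 if $\varphi'$ is 1, and is an observable otherwise.

**The recursion.** Entries with $E=0$ are evaluated directly. For $E>0$ there are four cases.

1. *$\varphi$ is a base-point value, or $\varphi=1\ne\varphi'$.* In the first situation, absorb $\varphi$ into $\mathbf m$. In the second, swap $\varphi$ and $\varphi'$.

2. *$\varphi=n_i$ with $i$ small.* Apply (4). By (P3) and (K), the function $(1-n_i)g^\alpha(R)$ is an observable.

3. *$\varphi=\varphi'=1$.* Dividing (2) by $E$ writes 1 as a combination of the $n_i$. Small sites lead to case 2. For any other site, apply (4) and write $\alpha=\gamma_1+\gamma_2$ as in (P3). By (K),
$$(1-n_i)\,g^\alpha(R)=(1-n_i)\,g^{\gamma_1}(R)\cdot(1-n_i)\,g^{\gamma_2}(R)$$
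is a product of two observables.

4. *$\varphi$ is a polar coefficient at a point $y$ special for $i$.* Put $\gamma=\gamma_y$ and $r=-\gamma(\alpha)$. By (3), $\varphi$ vanishes unless $r>0$. If $r>0$, it is $n_i(S)$ times a combination of the first $r$ Taylor coefficients of $g_x(R)$. After applying (4), we must handle the first $r$ coefficients of
$$(1-n_i)\,g^\alpha(R)\,g_x(R).$$

   If $r=1$, this is $(1-n_i)g^{\gamma+\alpha}(R)$, which is an observable by (P1) and (K).

   If $r=2$, write $g_x=1/G_z$. Then $G_z$ is the family through the point that represents $-\gamma$, in the same coordinate $z$. By (K), the first two coefficients of $(1-n_i)G_z(R)$ are observables. By (P2) there are two possibilities.

   - If $\alpha=-2\gamma$, then $g^\alpha g_x=G_0^2/G_z\equiv G_{-z}\pmod{z^2}$, and we are done.
   - If $\alpha=-\gamma$ is small, then $g^\alpha(R)g_x(R)\equiv1-zD(R)\pmod{z^2}$, where $D(R)=\sum_{j\in R}\partial_z\log G_z(\{j\})|_{z=0}$. Only small sites contribute to $D$, so it is an affine combination of their indicators $n_j$. We must sum $(1-n_i)(c_0+c_1D)$ for known constants $c_0,c_1$. The part $c_0+c_1D$ gives table entries directly. To the part $n_i(c_0+c_1D)$ apply (4) once more. This produces $(1-n_i)\big(c_0G_0(R)+c_1\partial_zG_z(R)|_{z=0}\big)$, which is an observable.

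The energy drops at least once in every five steps. Hence $|\mathbf m|=O(N^2)$. The numbers of types and base points are fixed, so the table has polynomial size and depth. Each entry is a linear combination of earlier ones.

**Bit complexity.** The special points of a site are single-valued on a fixed finite cover of its attribute line, and we use only Laurent coefficients of bounded order. So each coefficient of the recursion is a polynomial-size sum of products of:

- rationals of polynomial size;
- the numbers $w_i^{\pm1}$;
- values of a fixed finite list of algebraic functions at pairs $(a_i,a_j)$.

By continuity, the recursion remains valid wherever these functions are finite and unbranched. This is a genericity condition, so by Lemma 1 it suffices to treat rational instances that satisfy it.

On such an instance, the function values are algebraic numbers of bounded degree and polynomial size. They are at most exponentially large and can be approximated to any precision in polynomial time. The depth is polynomial, so polynomially many bits of working precision determine the answer to any prescribed exponentially small error. The answer is a rational number with a known denominator, and rounding recovers it exactly. ∎

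## C PROOFS FOR SECTION 5

*Proof of Theorem 2.* Suppose that all cross-ratios are separable. Divide out the pair weights that involve a reference cell in each sort, as in B.1. What remains is separable. At fixed cell counts it is therefore a product of constants and unary factors. The sum is then a coefficient of $\prod_i\sum_\sigma w'_{i\sigma}t_\sigma$, for modified weights $w'$. This is a function-free count with soft unary evidence, and it takes polynomial time.

Otherwise, some cross-ratio has a nonzero $2\times2$ minor at four rational points of the ranges. For each sort, restrict the attributes to a polynomial curve with rational coefficients that passes through those of the four points that belong to it, and that meets its range. This gives a one-attribute model with positive pair weights on suitable intervals and a non-separable cross-ratio.

By positivity, every flip has norm zero. By non-separability, some two flips have a nonzero inner product. So (R1) fails, and Theorem 1 applies. ∎

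*Proof of Theorem 3.* The inner product of the flips at $\eta$ and $\eta'$ is $m(\eta-\eta')$, where $m(\gamma)=\operatorname{ord}_\gamma R$ is an even function. Let $\Lambda$ be the group generated by the support of $m$. Condition (R1) says that the Fourier transform of $m$ on $\Lambda$ is nonnegative. The listed functions satisfy this, and also (R2) and (R3).

Conversely, assume root type. If $m$ is supported at 0, then $R$ is a multiple of $1$, $t^2$ or $t^4$, and all three are listed.

Otherwise choose a homomorphism $\chi:\Lambda\to\mathbb Z$ that is injective on the support together with 0. By the Fejér–Riesz theorem,

$$\sum_\gamma m(\gamma)e^{\mathrm i\chi(\gamma)\theta}=\Big|\sum_{k=0}^dq_ke^{\mathrm ik\theta}\Big|^2,\qquad q_0q_d\neq0.$$

Let $\gamma_*$ maximize $\chi$ on the support. Then

$$m(0)=\sum_k|q_k|^2\ge2|q_0q_d|=2|m(\gamma_*)|\ge2.$$

If $m(0)=4$, then (R3) forces $|m(\gamma_*)|\ge4$, which is impossible. So $m(0)=2$ and equality holds throughout. Only $q_0$ and $q_d$ are nonzero, and $R$ is a multiple of $t^2(t^2-\gamma_*^2)^{\pm1}$. ∎

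*Proof of Theorem 4.* The product of pair weights has degree at most $D=n\deg f$ in each variable. Suppose that $\int_0^1h\rho\,du=\sum_kw_kh(a_k)$ for all polynomials $h$ of degree at most $D$. Since $f(a,a)=0$, the integral in the theorem equals

$$n!\sum_{|S|=n}\ \prod_{k\in S}w_k\prod_{k<l\in S}f(a_k,a_l).$$

This is $n!$ times the part of $Z$ with $n$ individuals in cell 1, when cell 0 has unit weights.

Given $\rho$, we obtain such weights on $D+1$ rational nodes by solving a Vandermonde system. Theorem 1 and Lemma 1 then give the algorithm.

Conversely, given nodes and weights, we obtain such a polynomial $\rho$ by inverting a Hilbert matrix. For large $t$, the polynomial $\rho+t$ is positive on $[0,1]$, and interpolation in $t$ recovers the integral for $\rho$. Summing the resulting parts over $n$ gives $Z$, so hardness transfers. ∎
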